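\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\title{Random Warping Series Revisited:\\ A Bracketing Proof of Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Warping Series (RWS) embed a time series through its Dynamic Time Warping (DTW) costs to random series. Wu et al.\ (2018) state a uniform error bound for the resulting kernel estimate, derived from a net, a tail bound for a random Lipschitz constant, and a balancing of two failure probabilities. However, their statement is false as printed. In this work, we correct the meaning of two of its parameters and prove the same inequality, with the same constants, by applying Hoeffding's inequality to upper and lower envelopes of the features. The proof needs neither the tail bound nor the balancing step. It uses only the mean of the Lipschitz constant, and it gives a stronger bound whose decay rate is free of the dimension. Explicit counterexamples show that neither parameter can be left as printed.
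\end{abstract}

\section{Introduction}

Dynamic time warping \citep{berndt} compares time series that differ in length and speed, but it does not directly give a positive definite kernel. \citet{rws} obtain one by using the DTW cost to a random series as a feature. Their main theorem says that an average over $R$ such features approximates the kernel uniformly. The required $R$ is governed by the number $d$ of constant pieces needed to describe a series, which may be far below its length.

Their argument follows \citet{rahimi}: control the error on a net, control its random Lipschitz constant separately, and tune the radius of the net to balance the two failure probabilities. \citet{sutherland} sharpened this scheme for Fourier features, and \citet{sriperumbudur} reached the optimal rate with the heavier tools of symmetrization and chaining. For features built from a metric, \citet{d2ke} give a covering bound close in form to ours. However, their Lipschitz constant is deterministic and comes from the triangle inequality, which DTW lacks.

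Another line of work studies DTW itself. \citet{conradi} and \citet{krivosija} bound VC dimensions and Rademacher complexities associated with DTW in terms of the lengths of the curves. \citet{froese} use run-length descriptions to compute DTW quickly. \citet{jain} shows that repeating an entry of a series can change its DTW costs and never lowers them. We know of no later proof or correction of the RWS theorem.

In this paper, we replace the net by \emph{bracketing}. We split the series into finitely many cells and apply Hoeffding's inequality to the largest and smallest feature product on each pair of cells. The Lipschitz constant then appears only inside an expectation, so its fluctuations never have to be controlled. This device is classical: it is due to \citet{blum} and \citet{dehardt}, and its use for Lipschitz families is in \citet[Theorem 19.4 and Example 19.7]{vaart}. What we add is the choice of cells for DTW, the corrected statement, and the counterexamples. We stress that the literal statement of \citet{rws} cannot be proved, because it is false. Theorem~\ref{thm:main} is their inequality with the two corrections explained in Section~\ref{sec:setup}.

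\section{DTW Features and the Existing Convergence Bound}\label{sec:setup}

We first fix the notation and hypotheses, and then recall the published bound and its defects.

\textbf{Alignments and Random Features.}
An alignment $a$ of two real series $\omega$ and $x$ is a path of index pairs from $(1,1)$ to $(|\omega|,|x|)$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. Of the ground metric $\tau$ we use only that it is nonnegative and measurable. Put
\[
\tau(\omega,x;a)=\sum_{(i,j)\in a}\tau(\omega[i],x[j]),\qquad
\phi_\omega(x)=\min_a\tau(\omega,x;a).
\]
Let $\omega_1,\dots,\omega_R$ be independent copies of a random series $\omega$, and write $E_Rg=\frac1R\sum_{t}g(\omega_t)$. The kernel, its estimate, and the failure probability on a domain $\X$ are
\[
k(x,y)=E[\phi_\omega(x)\phi_\omega(y)],\qquad
s_R(x,y)=E_R[\phi_\omega(x)\phi_\omega(y)],\qquad
P_\epsilon=P\Big[\sup_{\X\times\X}|s_R-k|\ge3\epsilon\Big].
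\]

\textbf{Hypotheses.}
Let $\X$ lie in the set $\B$ of all series with entries in $[-r,r]$ and length at most $L$, where $r>0$ and $L\le\infty$. For every $\omega$, all $x,x'\in\B$ of equal length, and every alignment $a$, assume
\begin{align}
\tau(\omega,x;a)&\le\gamma,\tag{H1}\\
|\tau(\omega,x;a)-\tau(\omega,x';a)|&\le\beta(\omega)\|x-x'\|_\infty.\tag{H2}
\end{align}
Both properties pass to the minimum $\phi_\omega$. These are the hypotheses of \citet{rws}. They leave the norm and the range of $x$ implicit, but their proof applies the hypotheses to an $\ell_\infty$ net of the whole ball. Section~\ref{sec:counter} shows that the Euclidean norm, or the range $x\in\X$, would not suffice.

For $z\in\R^d$ and $n\in\mathbb{Z}_{\ge0}^d$, let $z^n$ be the series consisting of a \emph{run} of $n_1$ copies of $z_1$, then a run of $n_2$ copies of $z_2$, and so on.

\begin{definition}[\citealp{rws}]
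The \emph{minimum shape-preserving length} $d_\delta$ is the least $d$ such that every $x\in\X$ satisfies $\|x-z^n\|_2\le\delta$ for some $z\in\R^d$ and some $n$ with $\sum_jn_j=|x|$.
\end{definition}

We allow empty runs so that short series are covered, which can only lower $d_\delta$. We always have $d_\delta\le L$.

\textbf{The Existing Bound.}
Theorem 1 of \citet{rws} asserts that, if $\mathrm{Var}[\beta(\omega)]\le\sigma^2$ and $d=d_\epsilon$, then
\begin{equation}\label{eq:published}
P_\epsilon\le 8r^2\Big(\frac{4\gamma\sigma}{\epsilon}\Big)^2\exp\Big(-\frac{R\epsilon^2}{32\gamma^4(1+d)}\Big).
\end{equation}
Two parameters need correction. First, $\sigma$ cannot be just a standard deviation, since a constant $\beta$ would make the right side vanish. It has to bound the mean of $\beta$, and $r\sigma$ must not be too small. The analogous bounds of \citet{sutherland} accordingly use an uncentered moment and a side condition on the diameter. Second, $d$ has to be taken at a tolerance measured in the units of the data, and we use $\epsilon/(4\gamma\sigma)$. The published proof asks for at least this much. At tolerance $\delta$ its bound contains the term $16\gamma^2\sigma^2\delta^2/\epsilon^2$, which is below one only for $\delta<\epsilon/(4\gamma\sigma)$.

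That proof also has a gap. Its Lipschitz lemma concerns series of equal length but is applied to $x$ and its compression $z$. This presumes $\phi_\omega(z^n)=\phi_\omega(z)$, which fails for DTW \citep{jain}. We make no such assumption.

\section{Uniform Convergence via Bracketing}

The only probabilistic tool is the inequality of \citet{hoeffding}: if $0\le g\le c$, then each of the events $E_Rg-Eg\ge\epsilon$ and $Eg-E_Rg\ge\epsilon$ has probability at most $e^{-2R\epsilon^2/c^2}$.

\subsection{Convergence of the Kernel Estimate}

\begin{theorem}\label{thm:main}
Assume (H1), (H2) and $E[\beta(\omega)]\le\sigma$, where $\gamma,\sigma>0$. Given $\epsilon>0$, put $\delta=\epsilon/(4\gamma\sigma)$ and suppose $d=d_\delta$ is finite. Then
\begin{equation}\label{eq:main}
P_\epsilon\le2K^{2d}e^{-2R\epsilon^2/\gamma^4},\qquad\text{where } K=e\,m(q+2),\quad m=\lceil 2r/\delta\rceil,\quad q=\lceil4\gamma^2/\epsilon\rceil.
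\end{equation}
In particular, \eqref{eq:published} holds with this $d$ for every $\sigma\ge\max\{E[\beta(\omega)],\,\gamma/(2r)\}$.
\end{theorem}

\begin{proof}
\emph{Repeating an entry.}
Let $|v|\le r$. The series of $L$ copies of $v$ has an alignment that pairs every copy with a given $\omega[i]$, so (H1) gives $\tau(\omega[i],v)\le\gamma/L$. (If $L=\infty$, this holds for every finite length, so all features vanish and we are done.) Let $x^+\in\B$ arise from $x$ by writing one entry twice. An alignment of $x$ extends to $x^+$ by pairing the new copy with the last $\omega[i]$ paired with the old one. An alignment of $x^+$ gives one of $x$ by identifying the two copies and dropping any duplicate pair. Hence
\begin{equation}\label{eq:repeat}
0\le\phi_\omega(x^+)-\phi_\omega(x)\le\gamma/L .
\end{equation}

\emph{Cells.}
For each $x\in\X$ fix $z^n$ with $z\in\R^d$ and $\|x-z^n\|_\infty\le\delta$. After clipping, $z\in[-r,r]^d$. Cut $[-r,r]$ into $m$ intervals of length at most $\delta$. Label $x$ by the intervals containing $z_1,\dots,z_d$ and by the $d$ integers $\lceil qd\,n_j/L\rceil$, whose sum is at most $(q+1)d$. A \emph{cell} is the set of series with a given label, so there are at most $m^d\binom{(q+2)d}{d}\le K^d$ nonempty cells.

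Let $x,x'$ lie in one cell, with approximants $z^n$ and $w^{n'}$. Each move $x\to z^n$, $z^n\to w^n$, $w^{n'}\to x'$ changes $\phi_\omega$ by at most $\beta(\omega)\delta$, by (H2). The vectors $n,n'$ have the same zero entries and satisfy $\|n-n'\|_1\le L/q$. So we can pass from $w^n$ to $w^{n'}$ in at most $L/q$ steps of type \eqref{eq:repeat}, deleting before inserting so as to stay in $\B$. This changes $\phi_\omega$ by at most $\gamma/q\le\sigma\delta$. In total,
\begin{equation}\label{eq:osc}
|\phi_\omega(x)-\phi_\omega(x')|\le(3\beta(\omega)+\sigma)\,\delta .
\end{equation}

\emph{Envelopes.}
For cells $C,C'$, let $U(\omega)$ and $V(\omega)$ be the supremum and infimum of $\phi_\omega(x)\phi_\omega(y)$ over $C\times C'$. (They are measurable, since by (H2) a countable dense subset gives the same values.) Both lie in $[0,\gamma^2]$, and \eqref{eq:osc} gives $E[U-V]\le2\gamma\cdot4\sigma\delta=2\epsilon$. Throughout $C\times C'$ we therefore have
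\[
s_R-k\le E_RU-EV\le(E_RU-EU)+2\epsilon,\qquad
k-s_R\le EU-E_RV\le(EV-E_RV)+2\epsilon .
\]
Thus $\sup|s_R-k|\ge3\epsilon$ forces one of the at most $2K^{2d}$ terms in parentheses to reach $\epsilon$. Hoeffding's inequality and a union bound give \eqref{eq:main}.

\emph{The published form.}
Let $\rho=r\gamma\sigma/\epsilon$, so that the prefactor in \eqref{eq:published} is $128\rho^2$. We may assume $3\epsilon\le\gamma^2$, as otherwise $P_\epsilon=0$. Then $\sigma\ge\gamma/(2r)$ gives $\rho\ge3/2$ and $q\le m=\lceil8\rho\rceil$, so $K\le e(10\rho)^2$ and $K^{1/32}\le\sqrt K\le128\rho^2$. Since $P_\epsilon\le1$ and $2\le K^2$,
\[
P_\epsilon\le P_\epsilon^{1/(64(1+d))}\le K^{1/32}\exp\Big(-\frac{R\epsilon^2}{32\gamma^4(1+d)}\Big),
\]
and \eqref{eq:published} follows.
\end{proof}

\subsection{Comparison with the Existing Analysis}

The paragraph on envelopes replaces the entire probabilistic argument of \citet{rws}, including their appendix lemma, its use of Chebyshev's inequality, and the balancing of the net radius. The variance of $\beta$ may even be infinite. Inequality \eqref{eq:repeat} and the integer labels serve only to close the gap described in Section~\ref{sec:setup}. If one grants $\phi_\omega(z^n)=\phi_\omega(z)$ with nonempty runs, as their proof does, both can be deleted and $K=m$.

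By \eqref{eq:main}, the uniform error is below $3\epsilon$ with probability at least $1-\eta$ once
\[
R\ge\frac{\gamma^4}{\epsilon^2}\Big(d\log K+\frac12\log\frac2\eta\Big).
\]
Here $\log(1/\eta)$ is added to the dimension term, whereas \eqref{eq:published} multiplies it by $d$. As in \eqref{eq:published}, the length $L$ does not appear. If the data are scaled so that $4\gamma\sigma\le1$, then $d\le d_\epsilon$ and the printed tolerance is recovered as well.

The lower bound $\sigma\ge\gamma/(2r)$ is used only to check $K^{1/32}\le128\rho^2$. It can be replaced by $\rho\ge1$, the analogue of the side condition in \citet{sutherland}, whenever $\epsilon\ge2^{-217}\gamma^2$. Indeed, for $\rho\ge1$ and $3\epsilon\le\gamma^2$ we have $K\le128\rho\gamma^2/\epsilon$. Under the presumed invariance, $K=m\le9\rho$, and $\rho\ge1$ suffices at every accuracy.

Finally, the proof shows that (H1) on series of all lengths forces the features to vanish. Unbounded length becomes a substantive case when the cost is divided by $|x|$, and Appendix~\ref{sec:app} extends the theorem to that variant.

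\section{Counterexamples}\label{sec:counter}

We now show that \eqref{eq:published} fails without the corrections.

\textbf{Effects of $\sigma$ and $r$.}
Let all series have length one, with $\X=[-r,r]$ for some $r\le1$, $\omega$ uniform on $\{0,1\}$, and $\tau(u,v)=|u-v|$. The hypotheses hold with $\gamma=2$ and $\beta\equiv1$. For $R=1$ we have $s_1(0,0)\in\{0,1\}$ and $k(0,0)=1/2$, so $P_{1/6}=1$. The right side of \eqref{eq:published} is at most $8(48r\sigma)^2$, which is below $1/2$ when $r\sigma=1/200$. Since $\mathrm{Var}[\beta]=0$, the choice $r=1$, $\sigma=1/200$ refutes the printed theorem. The choice $r=1/200$, $\sigma=1$ shows that some lower bound on $r\sigma$ is needed even if $\sigma^2=E[\beta^2]$.

\textbf{Effects of the Tolerance.}
Given $R$ and $h>0$, use the metric $\tau(u,v)=\frac1{4R}\min\{1,|u-v|/h\}$. Let $\X=[-r,r]^R$ with $r=2Rh$. Let $\omega$ consist of $3R$ copies of a value $u$ uniform on $\{h,2h,\dots,2Rh\}$. Alignments have fewer than $4R$ pairs, so we may take $\gamma=1$ and $\beta\equiv\sigma=1/h\ge\gamma/(2r)$. Fix $\epsilon=1/16$ and take $h$ so small that $r\sqrt R\le\epsilon$. Then $d_\epsilon=1$.

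Now let $x\in\X$ list the $R$ sampled values of $u$. If $u$ occurs in $x$, that entry can absorb all surplus copies of $u$, so $\phi_\omega(x)\le1/4$. Otherwise each of at least $3R$ pairs costs $1/(4R)$, so $\phi_\omega(x)\ge3/4$. The second case covers at least half the values of $u$. Hence $s_R(x,x)\le1/16$ and $k(x,x)\ge9/32$, which gives $P_\epsilon=1$. With $d=d_\epsilon$, the right side of \eqref{eq:published} is $2^{17}R^2e^{-R/2^{14}}$, and this tends to zero. So the tolerance must change even after $\sigma$ is corrected.

\textbf{Effects of the Lipschitz Hypothesis.}
Let $\omega$ be a single number, uniform on $[2,3]$, and read independent uniform $\xi_1,\dots,\xi_J\in\{\frac12,1\}$ from its binary digits. Suppose $\X$ contains series $x_1,\dots,x_J$ with $\phi_\omega(x_j)=\xi_j$. With probability $1-(1-2^{-R})^J$, some $j$ has $s_R(x_j,x_j)=1$, while $k(x_j,x_j)=5/8$. So $P_{1/8}\to1$ as $J\to\infty$ for each $R$, and \eqref{eq:published} cannot hold with parameters independent of $J$. This happens in the following two settings, both with $\gamma=r=d=1$.

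First, let $\X$ be the constant series of length $J^2$ with values in $[-1,1]$, and let $x_j$ have value $j/J$. Put $\tau(\omega,v)=J^{-2}g_\omega(Jv)$, where $g_\omega$ interpolates $g_\omega(j)=\xi_j$ linearly and is constant on either side of $[1,J]$. Then (H2) holds with $\beta\equiv J$, which has variance zero, and its Euclidean version holds with $\beta\equiv1$. Thus $\sigma=1$ fails although it exceeds $\gamma/(2r)$. We can therefore replace neither the mean by the standard deviation nor $\ell_\infty$ by $\ell_2$.

Second, let $\X=\{x_1,\dots,x_J\}$, where $x_j$ has $j$ copies of $1/j$, and put $\tau(\omega,1/j)=\xi_j/j$. On $\X$ itself (H1) holds and (H2) is vacuous, so hypotheses on $\X$ alone do not suffice.

\section{Conclusions and Future Work}

The RWS convergence bound holds with its published constants once $\sigma$ and the tolerance are corrected, and it follows from a single union bound over envelopes. Two natural next steps are: i) treating window constraints, for which the alignments behind \eqref{eq:repeat} may be unavailable, and ii) relaxing (H1) to a moment condition, so as to cover Gaussian random series with an unbounded ground metric.

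\appendix
\section{Appendix: Length-Normalized DTW}\label{sec:app}

This extension is not used in the proof of Theorem~\ref{thm:main}. Divide $\tau(\omega,x;a)$, and hence $\phi_\omega(x)$, by $|x|$. Then (H1) and (H2) can hold nontrivially with $L=\infty$. For example, if $\tau(u,v)=|u-v|$ and $\omega$ has at most $D$ entries, all in $[-r,r]$, they hold with $\gamma=2rD$ and $\beta\equiv D$.

\begin{proposition}
For the normalized cost, Theorem~\ref{thm:main} holds with $K=e\,m(2q+2)$.
\end{proposition}

\begin{proof}
Only the integer labels change. Put $Q=2qd$ and $|n|=\sum_jn_j$. Record $n$ itself if $|n|<Q$, and the integers $\lceil Qn_j/|n|\rceil$ otherwise. The recorded sum is below $Q$ in the first case and lies in $[Q,Q+d]$ in the second. So the label determines the case, and there are at most $m^d\binom{Q+2d}{d}\le K^d$ cells.

To recover \eqref{eq:osc}, we show $|\phi_\omega(w^n)-\phi_\omega(w^{n'})|\le\gamma/q$ whenever $w\in[-r,r]^d$ and $n,n'$ have the same label. In the first case $n=n'$. In the second, note that (H1) for series of length one gives $\sum_i\tau(\omega[i],w_j)\le\gamma$ for each $j$. Define
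\[
\psi(n)=\min_{i_1\le\dots\le i_d}\ \sum_{j=1}^d\frac{n_j}{|n|}\,\tau(\omega[i_j],w_j).
\]
Given an alignment of $w^n$, let $i_j$ be the cheapest index paired with run $j$, and fill in the indices of empty runs monotonically. This shows $\psi(n)\le\phi_\omega(w^n)$. Conversely, given $i_1\le\dots\le i_d$, pair all of run $j$ with $\omega[i_j]$, and complete the alignment by one extra pair for each unused entry of $\omega$. Before normalization, the extra pairs cost at most $\sum_j\sum_i\tau(\omega[i],w_j)\le d\gamma$. Hence
\[
0\le\phi_\omega(w^n)-\psi(n)\le d\gamma/Q,
\]
and likewise for $n'$. The proportions $n_j/|n|$ and $n'_j/|n'|$ differ by at most $1/Q$, so $|\psi(n)-\psi(n')|\le d\gamma/Q$. Together these bounds give $2d\gamma/Q=\gamma/q$, as required.

The envelope argument is unchanged. In the last step we now have $K\le2e(10\rho)^2$, which still gives $\sqrt K\le128\rho^2$.
\end{proof}

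\end{document}
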